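# Smoothed Quantile Regression: The Bandwidth Path and Its Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution smoothing makes the quantile loss differentiable at the cost of introducing a bandwidth $h$. With the uniform kernel, the smoothed estimator is piecewise linear in $h$ and joins least squares to quantile regression. We ask how many knots this path has. As $h$ decreases, a knot occurs when a residual leaves the window $(-h,h)$ or re-enters it. In the worst case the number of re-entries is exponential in the number $s$ of coefficients. Under a heteroscedastic conditional quantile model with growing $s$, we show that the expected number of re-entries at small bandwidths is asymptotic to an explicit functional of the design. This functional is at most $s/6$ for every design, and Gaussian designs show that the constant $1/6$ is sharp. When the errors are independent of Gaussian covariates and $s$ grows slowly with the sample size $n$, the entire path has $n-2s/3+o(s)$ knots on average.

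## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) minimizes a piecewise linear loss. Fernandes, Guerre and Horta (2021) proposed convolving this loss with a kernel, which keeps it convex, and He et al. (2023) developed the method in growing dimension. Tan, Wang and Zhou (2022) combined it with concave regularization. They proved that iteratively reweighted $\ell_1$-penalization returns, with high probability, the oracle smoothed estimator, that is, the unpenalized smoothed fit on the $s$ relevant covariates.

These results concern one bandwidth at a time. Here we study that unpenalized fit as a function of the bandwidth. For the uniform kernel, the coordinate descent algorithm of Tan, Wang and Zhou is built on the set of observations whose residuals lie within $h$ of zero. We call this set the *window*. The estimator is linear in $h$ as long as the window is unchanged. The number of changes therefore measures the cost of computing the estimator at all bandwidths. It also measures the cost of removing the smoothing bias exactly, by continuing the path to $h=0$.

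Piecewise linearity is classical. It underlies the continuation methods of Clark and Osborne (1986) and Madsen and Nielsen (1993) for Huber and $\ell_1$ regression; see also Chen (2007) and Rosset and Zhu (2007). The only bound we know on the number of pieces is the combinatorial one, of order $n^{s+1}$. More is known about other paths. For fixed $s$, Portnoy (1991) showed that the path indexed by the quantile level has $O_P(n\log n)$ breakpoints. The Lasso path can have exponentially many pieces (Mairal and Yu, 2012), and has polynomially many after a Gaussian perturbation of the design (Li and Singer, 2018). Huber regression can be written as a Lasso problem, but its design is then a projection matrix, which that perturbation model does not cover.

In this paper we determine the expected number of knots. The window shrinks from $n$ observations to $s$, so the problem is to count the observations that re-enter it. We prove three results.

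1. For some data sets, the number of re-entries is exponential in $s$.
2. Under the conditional quantile model, their expected number is asymptotic to a series that depends only on the density-weighted design.
3. This series is at most $s/6$ for every design, and the constant cannot be improved.

It follows that the unsmoothed estimator can be reached from the smoothed one in at most about $2n\bar fh+s/3$ rank-one updates on average, where $\bar f$ is the mean conditional error density at zero.

The series comes from a Kac–Rice calculation, in the spirit of the exact density of regression quantiles in Koenker and Bassett (1978). Its terms are expectations under volume-rescaled sampling (Dereziński, Warmuth and Hsu, 2022). We bound it by a telescoping sum, using the row-deletion identities of reverse iterative volume sampling (Dereziński and Warmuth, 2018) and a comparison inequality for sums of uniform variables.

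Section 2 describes the path, and Section 3 gives the algorithm and its worst case. Section 4 contains the statistical theory. All proofs are in the appendices.

**Notation.** We write $u_+=\max(u,0)$ and $\operatorname{clip}(u)=\max\{-1,\min(1,u)\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $O(\cdot)$ refers to this norm for vectors and matrices. The vector $e_1$ is the first basis vector, and $g$ is a standard normal variable with density $\varphi$. Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, do not depend on $(n,s,h)$.

## 2 Convolution smoothing and the bandwidth path

### 2.1 Smoothed quantile regression

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$, where $x=(1,z^{\mathrm T})^{\mathrm T}\in\mathbb R^s$, $2\le s<n$, and

$$
y=x^{\mathrm T}\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau\in(0,1).
$$

Write $X$ for the design matrix and $\mathbf y$ for the response vector. Let $\ell_h$ be the convolution of the check loss with the uniform density on $[-h,h]$, so that $2\ell_h'(u)=\operatorname{clip}(u/h)+2\tau-1$. The smoothed estimator $\hat\beta_h$ minimizes $\sum_i\ell_h(y_i-x_i^{\mathrm T}\beta)$. It is characterized by

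$$
\sum_{i=1}^n\{a_i(h)+2\tau-1\}x_i=0,\qquad a_i(h)=\operatorname{clip}\Big(\frac{y_i-x_i^{\mathrm T}\hat\beta_h}{h}\Big).\tag{2.1}
$$

These are also the optimality conditions for $a(h)$ to be the Euclidean projection of $\mathbf y/h$ onto the polytope

$$
\mathcal P=\{a\in[-1,1]^n:\ X^{\mathrm T}a=(1-2\tau)X^{\mathrm T}\mathbf 1\}.\tag{2.2}
$$

### 2.2 Exits and re-entries

The *window* is $I(h)=\{i:|a_i(h)|<1\}$, and a *knot* is a bandwidth at which it changes. A knot is an *exit* if the window loses an observation as $h$ decreases, and a *re-entry* if it gains one. Put $H_I=X_I^{\mathrm T}X_I$.

**Proposition 2.1.** *If $(z,y)$ has a density, the following statements hold almost surely.*

*(i) The estimator $\hat\beta_h$ is unique, continuous and piecewise linear in $h$, and tends to the quantile regression estimator as $h\downarrow0$. Between knots, $d\hat\beta_h/dh=-H_I^{-1}X_I^{\mathrm T}a_I$.*

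*(ii) The window has $n$ elements for large $h$ and $s$ elements for small $h$. There are at most $(2n+1)^{s+1}$ knots.*

*(iii) At each knot $h$, exactly one index $k$ has $y_k-x_k^{\mathrm T}\hat\beta_h=\sigma h$ with $\sigma\in\{\pm1\}$. With $I=I(h)$, put*

$$
V=\sigma x_k^{\mathrm T}H_I^{-1}X_I^{\mathrm T}a_I.\tag{2.3}
$$

*Either $V<1$ and the knot is an exit, or $V>1$ and it is a re-entry.*

Let $N(h)$ and $R(h)$ count the knots and the re-entries in $(0,h)$. If $h$ is not a knot, then

$$
N(h)=|I(h)|-s+2R(h),\qquad N(\infty)=n-s+2R(\infty).\tag{2.4}
$$

## 3 Algorithm

### 3.1 A homotopy algorithm for the uniform kernel

Proposition 2.1 gives the following form of the classical continuation method.

**Algorithm 1.** Start from any pair $(h,\hat\beta_h)$. For large $h$, one may take the least squares estimator plus $(2\tau-1)he_1$. Repeat until $h=0$:

1. Form the line $\beta(h')=\hat\beta_h+(h-h')H_I^{-1}X_I^{\mathrm T}a_I$.
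2. Decrease $h'$ until a residual reaches $\pm h'$, or until $h'=0$.
3. Add that observation to $I$ or remove it, update $H_I^{-1}$, and set $(h,\hat\beta_h)\leftarrow(h',\beta(h'))$.

Each knot costs one rank-one update and $O(ns)$ operations.

### 3.2 The worst case

**Proposition 3.1.** *For every $q\ge1$, there is a median regression problem with an intercept, $s=5q+1$ and $n=6q+2$, whose path has at least $(3^q-1)/2$ knots. This remains true under all sufficiently small perturbations of the data and the quantile level.*

## 4 Statistical theory

We first define and bound the functional that governs re-entries. Section 4.2 connects it to the path at small bandwidths, and Section 4.3 treats the entire path.

### 4.1 The re-entry functional

Let $\nu$ be a law on $\mathbb R^s$ with finite second moment matrix $\Sigma_\nu$, giving no mass to any proper linear subspace. Draw $x_0,x_1,\dots$ independently from $\nu$. Let $X_m$ have rows $x_1^{\mathrm T},\dots,x_m^{\mathrm T}$, put $H_m=X_m^{\mathrm T}X_m$, and let $a$ be independent and uniform on $[-1,1]^m$. For $m\ge s$, define

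$$
D_m=\frac{(m-s)!}{m!}\,\frac{\det H_m}{\det\Sigma_\nu},\qquad V_m=x_0^{\mathrm T}H_m^{-1}X_m^{\mathrm T}a,\qquad \rho_m=\mathbb E\{D_m(V_m-1)_+\}.
$$

The Cauchy–Binet formula gives $\mathbb ED_m=1$. With $\mathrm{Poi}(t)$ a Poisson variable of mean $t$, set

$$
\mathcal R(\nu)=\sum_{m\ge s}\rho_m,\qquad \mathcal R_t(\nu)=\sum_{m\ge s}\mathbb P\{\mathrm{Poi}(t)>m-s\}\,\rho_m.
$$

**Theorem 4.1.** *For every $s$ and every such law, $\mathcal R(\nu)\le s/6$. If $\nu$ is the law of $(1,z^{\mathrm T})^{\mathrm T}$ with $z$ nondegenerate Gaussian, then $\mathcal R(\nu)/s\to1/6$ as $s\to\infty$.*

**Remark 4.1.** The bound involves no condition number and no moment beyond the second. When $s=1$, Kac's formula (see Spitzer, 1956) identifies the series with the expected maximum of a random walk. That case suggested the potential used in the proof.

### 4.2 Expected number of knots

The knots are unchanged by invertible affine transformations of $z$, so we standardize it. We impose the following conditions.

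- **(B1)** The conditional density $f_{\varepsilon|x}$ is $l_0$-Lipschitz, and $0<f_l\le f_{\varepsilon|x}(0)\le f_u$ almost surely.
- **(B2)** $\mathbb Exx^{\mathrm T}$ is the identity, and $\mathbb P(|v^{\mathrm T}x|\ge\upsilon u)\le2e^{-u^2/2}$ for all unit vectors $v$ and all $u\ge0$.
- **(B3)** The vector $z$ has a density bounded by $C_0^s$, and $v^{\mathrm T}z$ has a density bounded by $C_0$ for every unit vector $v$.

Conditions (B1) and (B2) correspond to (B1) and (B3′) of Tan, Wang and Zhou (2022). Condition (B3) holds when the coordinates of $z$ are independent with bounded densities (Rudelson and Vershynin, 2015).

Because of the intercept, (2.1) depends on the fractional part of $n\tau$, as it does for sample quantiles. We average over this effect. **In Theorems 4.2 and 4.3, the path is fitted at the level $\tau+U/n$, where $U$ is uniform on $[0,1]$ and independent of the data.** Define

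$$
\bar f=\mathbb Ef_{\varepsilon|x}(0),\qquad \nu(dx)=\bar f^{-1}f_{\varepsilon|x}(0)\,\mathbb P(dx),\qquad J=\mathbb E\{f_{\varepsilon|x}(0)xx^{\mathrm T}\}=\bar f\,\Sigma_\nu.
$$

**Theorem 4.2.** *Assume (B1)–(B3) and $s\log n=o(n^{1/6})$. There is a constant $c_0>0$ such that, uniformly over $0<h\le c_0(s\log n)^{-1/2}$ and with $t=2n\bar fh$,*

$$
\mathbb ER(h)=\{1+o(1)\}\mathcal R_t(\nu)+o(1),\qquad \mathbb EN(h)=\{1+o(1)\}\{t+2\mathcal R_t(\nu)\}+o(1).
$$

*In particular,*

$$
\mathbb ER(h)\le\{1+o(1)\}\frac s6,\qquad \mathbb EN(h)\le\{1+o(1)\}\Big(2n\bar fh+\frac s3\Big).
$$

**Remark 4.2.** For large $n$, the theorem covers all $h\le n^{-1/12}$, and hence the usual bandwidth rates. The proof shows that, with high probability, every re-entry in this range occurs below $C(s\log n)^2/n$. Above that bandwidth the windows are nested.

### 4.3 The entire path under independence

Under heteroscedasticity, the population slopes move with $h$, which can cause further re-entries at bandwidths of constant order. Under independence only the intercept moves (Tan, Wang and Zhou, 2022, Appendix A), and the restriction on $h$ can be dropped.

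**Theorem 4.3.** *In addition to the conditions of Theorem 4.2, let $\varepsilon$ be independent of $x$, with a fixed density satisfying $\sup_u|u|f_\varepsilon(u)<\infty$. Then*

$$
\mathbb EN(\infty)=n-s+\{2+o(1)\}\mathcal R(\nu)+o(1)\le n-\Big\{\frac23-o(1)\Big\}s.
$$

*If $z$ is Gaussian and $s\to\infty$, then $\mathbb EN(\infty)=n-2s/3+o(s)$.*

The constant $2/3$ depends on neither the quantile level nor the error law.

## 5 Discussions

Although the bandwidth path can be exponentially long, Theorem 4.3 shows that on average it has fewer knots than there are observations. Starting from a bandwidth of order $s/n$, the exact regression quantile is only $O(s)$ updates away.

The results concern expectations, and we do not prove concentration of the counts. The randomization of the level is used to make the score absolutely continuous. The exponent $1/6$ in the growth condition comes from a Poisson approximation and has not been optimized.

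## Appendix A. Proofs of Results in Sections 2 and 3

### A.1 Proof of Proposition 2.1

Almost surely, any $s$ rows of $X$ are linearly independent. Suppose a point of $\mathcal P$ has fewer than $s$ coordinates in $(-1,1)$. Then, for some $I$ of size $s-1$ and some signs $a_j$, the vector $\sum_{j\notin I}(a_j+2\tau-1)x_j$ lies in the span of the rows in $I$. Its coefficients are nonzero, so this event has probability zero.

Hence the active constraints are linearly independent at every point of $\mathcal P$. The polytope is simple, and the multiplier $\hat\beta_h/h$ of the projection problem is unique.

The polyhedra $F+\mathcal N_F$, where $F$ is a face of $\mathcal P$ and $\mathcal N_F$ is its normal cone, tile $\mathbb R^n$. The projection and its multiplier are affine on each tile. Tiles sharing a wall have windows that differ by one index. Given $X$, the vector $\mathbf y$ has a density. The ray $\{\mathbf y/h:h>0\}$ therefore almost surely avoids all faces of codimension two and crosses walls transversally.

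For large $h$, $a(h)$ is close to $(1-2\tau)\mathbf 1$, so the window is full. For small $h$, $a(h)$ is the unique vertex maximizing $\mathbf y^{\mathrm T}a$, which is the dual problem of quantile regression. This vertex has exactly $s$ free coordinates.

By convexity, each tile is visited at most once. Distinct visited tiles give distinct regions in the arrangement of the $2n$ hyperplanes $y_i-x_i^{\mathrm T}\beta=\pm h$ in $\mathbb R^{s+1}$. This bounds the number of knots.

Between knots, (2.1) shows that $X_I^{\mathrm T}a_I$ is constant. Differentiating $X_I^{\mathrm T}(\mathbf y_I-X_I\hat\beta_h)=hX_I^{\mathrm T}a_I$ gives the slope. On the side of a knot where $k$ is outside the window, $\sigma(y_k-x_k^{\mathrm T}\hat\beta_h)-h$ is positive and has derivative $V-1$. This is the side of larger $h$ exactly when $V>1$. ∎

### A.2 Proof of Proposition 3.1

Mairal and Yu (2012, Theorem 1) construct an invertible $A\in\mathbb R^{q\times q}$ and $b\in\mathbb R^q$ such that the minimizer $w(h)$ of $\frac12\|b-Aw\|^2+h\|w\|_1$ has $(3^q+1)/2$ linear pieces. By duality, $\{b-Aw(h)\}/h$ is the projection of $b/h$ onto the bounded polytope $\mathcal Q=\{u:\|A^{\mathrm T}u\|_\infty\le1\}$.

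Rescale $A$ so that $B=(\mathrm{Id}-2AA^{\mathrm T})^{1/2}$ exists. For $\epsilon\in(0,1)$, put $\alpha=\{1+2q(1-\epsilon)^2\}^{-1/2}$. Let $F$ have the $3q+1$ rows

$$
(\alpha,0),\qquad \big(\alpha(1-\epsilon),\pm A_j^{\mathrm T}\big),\qquad(0,B_j^{\mathrm T}),\qquad j\le q,
$$

where $A_j$ and $B_j$ are columns. Then $F^{\mathrm T}F=\mathrm{Id}$. Let $\tilde F$ stack $F$ on $-F$. Take the columns of $X$ to be a basis of $\ker\tilde F^{\mathrm T}$ that begins with $\mathbf 1$.

At $\tau=1/2$, we have $\mathcal P=\tilde F\mathcal Z$, where $\mathcal Z=\{v:\|Fv\|_\infty\le1\}$. For small $\epsilon$, the face $\{\alpha v_1=1\}$ of $\mathcal Z$ equals $\{1/\alpha\}\times\epsilon\mathcal Q$.

Set $\mathbf y=\tilde F(M,\epsilon b^{\mathrm T})^{\mathrm T}$. Fix a compact interval of positive bandwidths with all kinks of $w$ in its interior. On this interval, the multipliers for projecting onto $\epsilon\mathcal Q$ are bounded and do not depend on $M$. For large $M$, the multiplier of $\alpha v_1\le1$ is therefore positive, and the projection onto $\mathcal Z$ lies in the face above. Thus

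$$
h\,a(h)=\tilde F\begin{pmatrix}h/\alpha\\ \epsilon\{b-Aw(h)\}\end{pmatrix},
$$

which has $(3^q-1)/2$ kinks. The function $h\,a(h)$ is affine wherever the window is constant, so each kink is a knot.

Since $\mathcal P$ contains an interior point of the cube, $a(h)$ depends continuously on $(X,\mathbf y,\tau)$. A uniform limit of piecewise linear functions with at most $k$ kinks has at most $k$ kinks. This proves the last claim. ∎

## Appendix B. Proof of Theorem 4.1

The constant $1/6$ comes from the following inequality, proved in Appendix D.

**Lemma B.1.** *Let $u_j$ be independent and uniform on $[-\sqrt3,\sqrt3]$, and let $W=\sum_jc_ju_j$ with $\sum_jc_j^2=1$. For every $b>0$,*

$$
\mathbb E(W-b)_+\le\sum_j\int_{1-c_j^2}^1\mathbb E\big(g/\sqrt v-b\big)_+\,dv.
$$

**Step 1: Upper bound.** Both $D_m$ and $V_m$ are invariant under invertible linear maps, so assume $\Sigma_\nu=\mathrm{Id}$. Condition on $x_0$, and rotate so that $x_0=\varrho e_1$.

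Let $Z_m$ consist of the last $s-1$ columns of $X_m$. Let $r$ be the residual vector from regressing the first column on $Z_m$, and put $L_m=\|r\|^2$. Then $\det H_m=L_m\det(Z_m^{\mathrm T}Z_m)$ and $V_m=\varrho\,r^{\mathrm T}a/L_m$. Consequently,

$$
\det H_m\,(V_m-1)_+=\det(Z_m^{\mathrm T}Z_m)\,(\varrho\,r^{\mathrm T}a-L_m)_+.\tag{B.1}
$$

Define the potential $\Psi(L)=\mathbb E(\varrho g/\sqrt3-\sqrt L)_+^2$. It satisfies

$$
\Psi(0)=\varrho^2/6,\qquad \Psi'(L)=-\mathbb E\big(\varrho g/\sqrt{3L}-1\big)_+,
$$

so it is nonnegative, decreasing and convex. Lemma B.1, with $c=r/\|r\|$ and $b=\sqrt{3L_m}/\varrho$, gives

$$
\mathbb E_a(\varrho\,r^{\mathrm T}a-L_m)_+\le\sum_{j=1}^m\{\Psi(L_m-r_j^2)-\Psi(L_m)\}.\tag{B.2}
$$

Let $\lambda_j$ be the leverage of row $j$ in $Z_m$. Deleting this row multiplies $\det(Z_m^{\mathrm T}Z_m)$ by $1-\lambda_j$, and changes $L_m$ to $L_{m,-j}=L_m-r_j^2/(1-\lambda_j)$. By convexity,

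$$
\Psi(L_m-r_j^2)-\Psi(L_m)\le(1-\lambda_j)\{\Psi(L_{m,-j})-\Psi(L_m)\}.\tag{B.3}
$$

Also, $\sum_j(1-\lambda_j)=m-s+1$. Put

$$
A_m=\frac{(m-s+1)!}{m!}\,\mathbb E\{\det(Z_m^{\mathrm T}Z_m)\Psi(L_m)\mid x_0\}\ge0.
$$

Combining (B.1)–(B.3) with the exchangeability of the rows yields

$$
\mathbb E\{D_m(V_m-1)_+\mid x_0\}\le A_{m-1}-A_m.
$$

Now $L_{s-1}=0$ and $\mathbb E\det(Z_{s-1}^{\mathrm T}Z_{s-1})=(s-1)!$, so $A_{s-1}=\varrho^2/6$. Summing over $m$ and using $\mathbb E\varrho^2=s$ proves $\mathcal R(\nu)\le s/6$.

**Step 2: Lower bound for Gaussian designs.** Take $z$ standard normal, and work under the law weighted by $D_m$. Write $V_m=\hat\alpha+z_0^{\mathrm T}\hat\gamma$, where $(\hat\alpha,\hat\gamma)$ is the least squares fit of $a$ on $X_m$. The variable $V_m$ is symmetric. Given $\hat\gamma$, the function $\alpha\mapsto\mathbb E(|\alpha+z_0^{\mathrm T}\hat\gamma|-1)_+$ is even and convex. Hence

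$$
\rho_m\ge\tfrac12\,\mathbb E(|z_0^{\mathrm T}\hat\gamma|-1)_+.
$$

Let $S$ be the centered Gram matrix of $z_1,\dots,z_m$. Since $\det H_m=m\det S$, the weighting makes $S$ Wishart with $m+1$ degrees of freedom. It also preserves rotational invariance in $\mathbf 1^\perp$. Therefore

$$
z_0^{\mathrm T}\hat\gamma\overset d=\|a-\bar a\mathbf 1\|\;\theta\;\big(\chi^2_{s-1}/\chi^2_{m-s+3}\big)^{1/2}.
$$

Here the variables are independent, and $\theta$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. For $m=s+\lfloor us\rfloor$ with $u>0$, this converges in law to $g/\sqrt{3u}$. Fatou's lemma gives

$$
\liminf_{s\to\infty}\frac{\mathcal R(\nu)}s\ge\int_0^\infty\mathbb E\big(g/\sqrt{3u}-1\big)_+\,du=\frac{\mathbb Eg_+^2}3=\frac16.\qquad∎
$$

## Appendix C. Proofs of Results in Sections 4.2 and 4.3

Put $d=s\log n$, so that $d^6=o(n)$. For $\delta\in\mathbb R^s$ and $h>0$, write

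$$
a=\operatorname{clip}\{(\varepsilon-x^{\mathrm T}\delta)/h\},\qquad\psi=a+2\tau-1,\qquad\iota=\mathbb 1\{|\varepsilon-x^{\mathrm T}\delta|<h\},\qquad\eta=\mathbb 1\{\varepsilon<0\}.
$$

Let $\mathbb G[F]=\sum_i\{F(x_i,\varepsilon_i)-\mathbb EF\}$, and let $r_1=C_3d/\sqrt n$ for a constant $C_3$ chosen below. We need two lemmas.

**Lemma C.1.** *There is an event $\mathcal E$ of probability at least $1-e^{-20d}$ on which $\max_i\|x_i\|\le C_1\sqrt d$ and, for all $\delta$ and $h$:*

*(a) $\|\mathbb G[\psi x]\|\lesssim\sqrt{nd}$.*

*(b) $\|\mathbb G[\psi x\mathbb 1\{|\varepsilon|\le r_1\}]\|+|\mathbb G[\mathbb 1\{|\varepsilon|\le r_1\}]|\lesssim dn^{1/4}$.*

*(c) If $h\ge d^2/n$ and $\Delta=\sqrt{nd\min(h,1)}$, then $|\mathbb G[\iota]|+\|\mathbb G[\iota ax]\|\lesssim\Delta$ and $\|\mathbb G[\iota xx^{\mathrm T}]\|\lesssim\Delta+d^2$.*

*Only the constant in (b) depends on $C_3$.*

**Lemma C.2.** *Fix $u\in[0,1]$ and $n_0=n\{1+O(r_1)\}$. Let $Y_1,\dots,Y_{n_0}$ be independent, with the law of $(\tau+u/n-\eta)x$ given $|\varepsilon|>r_1$. Their sum has a density with respect to counting measure in the first coordinate and Lebesgue measure in the others. At a point $n_0\mathbb EY_1+w$ whose first coordinate is on the lattice, this density is $\{1+o(1)\}\gamma_n(w)$, uniformly in $u$ and in $\|w\|=O(\sqrt{nd})$. Here $\gamma_n$ is the $N(0,n\tau(1-\tau)\mathrm{Id})$ density.*

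All counts below are almost surely at most $(2n+1)^{s+2}\le e^{4d}$. The event $\mathcal E^c$ therefore contributes $o(1)$ to their expectations.

### C.1 Proof of Theorem 4.2

Set $h_1=C_2d^2/n$ and $h_2=c_0/\sqrt d$, with $C_2$ large and $c_0$ small.

**Step 1: No re-entry in $[h_1,h_2]$.** By (B1) and (B2), $\mathbb E\psi x=-2J\delta+O(\|\delta\|^2+h^2)$. On $\mathcal E$, randomizing the level changes the score by $O(\sqrt d)$. Lemma C.1(a) then shows that the gradient of the objective points outward on a sphere of radius $C(\sqrt{d/n}+h^2)$ about $\beta^*$. By convexity,

$$
\|\hat\beta_h-\beta^*\|\lesssim\sqrt{d/n}+h^2\qquad\text{for all }h\le h_2.\tag{C.1}
$$

Moreover, $\mathbb E\iota xx^{\mathrm T}=2h\{J+O(h+\|\delta\|)\}$ and $\mathbb E\iota ax=O(h^2)$. For $h\in[h_1,h_2]$, Lemma C.1(c) therefore gives

$$
H_I\succeq cnh\,\mathrm{Id},\qquad\|X_I^{\mathrm T}a_I\|\lesssim nh^2+\sqrt{nhd},\qquad|I(h)|=\{1+o(1)\}2n\bar fh.\tag{C.2}
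$$

Thus $|V|\lesssim\sqrt d\,\{h+\sqrt{d/(nh)}\}\le c_0+C_2^{-1/2}$ at every knot in this range. We choose the constants so that $|V|<1$.

**Step 2: The score has a nearly Gaussian density.** Fix $\bar h\le h_1$. By (C.1), the path below $\bar h$ stays in $\|\delta\|<r_0:=C\sqrt{d/n}$. Choose $C_3$ so that $r_1\ge h_1+C_1\sqrt d\,r_0$.

Call an observation *near* if $|\varepsilon_i|\le r_1$, and *far* otherwise. Let $\omega$ record the near observations and their indices. On $\mathcal E$, far residuals keep their signs and stay outside the window whenever $\|\delta\|<r_0$ and $h\le h_1$. Equation (2.1) becomes $S(\delta,h)+\xi=0$, where

$$
S(\delta,h)=\sum_{\rm near}\psi_ix_i,\qquad\xi=2\sum_{\rm far}(\tau+U/n-\eta_i)x_i+\frac{2U}n\sum_{\rm near}x_i.
$$

Put $\mu=2n\mathbb E\{(\tau-\eta)x;\,|\varepsilon|>r_1\}$. Since $\mathbb E(\tau-\eta)x=0$, we have $\mu=O(nr_1)$. Let $\mathcal E_0$ be the event, determined by $\omega$, on which the following hold for all such $(\delta,h)$:

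- every near observation has $\|x_i\|\le C_1\sqrt d$;
- at most $C_4d^2$ near observations lie in the window;
- the number of far observations is $n_0=n\mathbb P(|\varepsilon|>r_1)+O(dn^{1/4})$;
- $S(\delta,h)=-2nJ\delta-\mu+O(dn^{1/4})$.

Lemma C.1 and the expansion of $\mathbb E\psi x$ give $\mathcal E\subseteq\mathcal E_0$, for large enough constants.

The first coordinate of $\xi/2$ is $n_0\tau+U-\sum_{\rm far}\eta_i$, which determines both $U$ and the integer sum. Hence $\xi$ has a Lebesgue density $q_\omega$ given $\omega$, and Lemma C.2 evaluates it. At the point $-S(\delta,h)$, the centered argument is $w=nJ\delta+O(dn^{1/4})$. The error term changes $\log\gamma_n(w)$ by $O(d^{3/2}n^{-1/4})=o(1)$. Thus, uniformly on $\mathcal E_0$,

$$
q_\omega\{-S(\delta,h)\}=\{1+o(1)\}\tilde q(\delta),\qquad\tilde q(\delta)=2^{-s}\gamma_n(nJ\delta).\tag{C.3}
$$

Since $d/s\to\infty$,

$$
\int_{\|\delta\|<r_0}\tilde q(\delta)\,d\delta=\frac{1+o(1)}{(2n\bar f)^s\det\Sigma_\nu}.\tag{C.4}
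$$

**Step 3: Counting knots.** For a near index $k$ and a sign $\sigma$, put $h(\delta)=\sigma(\varepsilon_k-x_k^{\mathrm T}\delta)$. On $\mathcal E$, the knots below $\bar h$ correspond to the solutions of

$$
S\{\delta,h(\delta)\}=-\xi\quad\text{in}\quad\mathcal D_{k\sigma}=\{\|\delta\|<r_0,\ 0<h(\delta)<\bar h\}.
$$

The map on the left is locally Lipschitz, with derivative $-h^{-1}(H_I-\sigma X_I^{\mathrm T}a_Ix_k^{\mathrm T})$. Its Jacobian is $h^{-s}\det H_I\,|1-V|$, which is zero if $|I|<s$.

For each sign pattern, the equation multiplied by $h(\delta)$ is linear in $\delta$. For almost every $\xi$, there are therefore at most $e^{4d}$ solutions over all $(k,\sigma)$. The area formula and (C.3) give

$$
\mathbb ER(\bar h)=\{1+o(1)\}\mathbb E(\Gamma\mathbb 1_{\mathcal E_0})+o(1),\qquad\Gamma=\sum_{k,\sigma}\int_{\mathcal D_{k\sigma}}\tilde q(\delta)\,h^{-s}\det H_I\,(V-1)_+\mathbb 1_{\rm reg}\,d\delta.
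$$

Here $\mathbb 1_{\rm reg}$ requires $|I|\le C_4d^2$ and $\|x_i\|\le C_1\sqrt d$ for $i\in I\cup\{k\}$. It equals one on $\mathcal E_0$.

Since $\tilde q\le1$ and $\|S\|\le2\sum_i\|x_i\|$, the area formula also gives $\Gamma\le e^{4d}(4\sum_i\|x_i\|)^s$. Hence $\mathbb E\Gamma^2\le e^{12d}$. By Cauchy–Schwarz, the indicator of $\mathcal E_0$ can be removed at cost $o(1)$.

**Step 4: Poisson approximation.** Fix $\delta$, and change variables from $\varepsilon_k$ to $h$, and from $\varepsilon_i$ to $a_i$ for $i\in I$. Put $t=2n\bar fh$. On $[-r_1,r_1]$, we have $f_{\varepsilon|x}=f_{\varepsilon|x}(0)\{1+O(r_1)\}$.

The sum over $(k,\sigma)$ therefore contributes $\{1+O(r_1)\}\,dt\,\nu(dx_k)$. Each other observation is near and in the window with probability $(t/n)\{1+O(r_1)\}$. On regular configurations, the window has the law of $\mathrm{Poi}(t)$ independent draws from $\nu\otimes\mathrm{Unif}[-1,1]$, up to a density factor

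$$
\exp\{O(d^2r_1+d^4/n)\}=1+o(1).
$$

The sign $\sigma$ is immaterial because $a$ is symmetric. With $\bar t=2n\bar f\bar h$, (C.4) yields

$$
\mathbb E\Gamma=\{1+o(1)\}\sum_{m\ge s}\mathbb E\{D_m(V_m-1)_+\mathbb 1_{\rm reg}\}\int_0^{\bar t}e^{-t}\frac{t^{m-s}}{(m-s)!}\,dt.\tag{C.5}
$$

The integral equals $\mathbb P\{\mathrm{Poi}(\bar t)>m-s\}$.

To remove $\mathbb 1_{\rm reg}$, bound $|\det(H_m-X_m^{\mathrm T}ax_0^{\mathrm T})|$ by the $s$-th power of the operator norm. The law $\nu$ is sub-Gaussian, $\det\Sigma_\nu\ge c^s$, and $(m-s)!/m!\le(e/m)^s$. Therefore

$$
\{\mathbb ED_m^2(1-V_m)^2\}^{1/2}\le(Cs)^s\le e^d.\tag{C.6}
$$

The constant $C_1$ is chosen so that $\mathbb P(\|x\|>C_1\sqrt d)\le e^{-30d}$. By Cauchy–Schwarz, the restriction on the norms costs $o(1)$. Terms with $m>C_4d^2$ cost $o(1)$ by the Poisson tail bound and $\rho_m\le s/6$. This proves the formula for $\mathbb ER(\bar h)$.

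The same argument, with $|1-V|$ in place of $(V-1)_+$, counts all knots. By symmetry, $\mathbb ED_m|1-V_m|=1+2\rho_m$, and the Poisson tail probabilities sum to $\bar t$. This proves the formula for $\mathbb EN(\bar h)$.

**Step 5: Bandwidths above $h_1$.** For $h\in[h_1,h_2]$, Step 1 gives $\mathbb ER(h)=\mathbb ER(h_1)+o(1)$.

For $m\ge Cs^2$, we have $H_m\succeq cm\,\mathrm{Id}$ and $\|x_0\|^2\le\sqrt m$ outside an event of probability $2e^{-c\sqrt m}$. Hoeffding's inequality in $a$ then gives $\mathbb P(V_m>1)\le3e^{-c\sqrt m}$. By (C.6), $\rho_m\le2e^{d-c\sqrt m/2}$. If $C_2$ is large, it follows that

$$
\mathcal R(\nu)-\mathcal R_t(\nu)=o(1)\quad\text{uniformly in }t\ge2n\bar fh_1.\tag{C.7}
$$

This extends the formula for $\mathbb ER(h)$. The formula for $\mathbb EN(h)$ follows from (2.4) and (C.2), because $s=o(t)$ in this range. Theorem 4.1 gives the two upper bounds. ∎

### C.2 Proof of Theorem 4.3

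By (2.4), (C.7) and Theorems 4.1 and 4.2, it suffices to exclude re-entries above $h_2$ on $\mathcal E$.

Let $b_h$ solve $\mathbb E\operatorname{clip}\{(\varepsilon-b_h)/h\}=1-2\tau$. Then $|b_h|<h$. Put $w=(\varepsilon-b_h)/h$ and $\kappa=\min(h,1)$. Uniformly in $h$ and $u>0$,

$$
\mathbb P(|w|<1)\ge c\kappa,\qquad\big|\mathbb E(w\mid|w|<1)\big|\le1-c,\qquad\mathbb P\big(\big||w|-1\big|\le u\big)\le C\kappa u.\tag{C.8}
$$

For bounded $h$, the interval $(b_h-h,b_h+h)$ contains $(0,h)$ or $(-h,0)$, which gives the first bound. The other two follow because $w$ has density at most $Ch$. As $h\to\infty$, $w\to1-2\tau$ in probability, which gives the first two bounds. The third then follows from $\sup_u|u|f_\varepsilon(u)<\infty$.

Write $\delta=b_he_1+h\gamma$. Independence and (C.8) give

$$
\mathbb E\iota xx^{\mathrm T}=\mathbb P(|w|<1)\,\mathrm{Id}+O(\kappa\|\gamma\|),\qquad\mathbb E\iota ax=\mathbb E(w;\,|w|<1)\,e_1+O(\kappa\|\gamma\|).
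$$

The function $\gamma\mapsto\mathbb E\psi x$ vanishes at zero and has derivative $-\mathbb E\iota xx^{\mathrm T}$. As in (C.1), the estimator satisfies $\|\hat\gamma\|\lesssim\kappa^{-1}\sqrt{d/n}$. Since $\kappa\gtrsim d^{-1/2}$, Lemma C.1(c) yields

$$
H_I^{-1}X_I^{\mathrm T}a_I=\mathbb E(w\mid|w|<1)\,e_1+O(d/\sqrt n).
$$

Hence $|V|\le1-c+O(d^{3/2}/\sqrt n)<1$ at every knot above $h_2$. ∎

## Appendix D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma B.1

Discard zero weights. Write $G(b)=\mathbb E(g-b)_+$ and $\bar c_j=(1-c_j^2)^{1/2}$. By convexity in $\sigma$, we have $\mathbb E(\sigma g-b)_+\ge G(b)+(\sigma-1)\varphi(b)$. Integrating this with $\sigma=v^{-1/2}$ shows that it suffices to prove

$$
\mathbb E(W-b)_+-G(b)\le\varphi(b)\sum_j(1-\bar c_j)^2.\tag{D.1}
$$

We use Stein's method (Chen, Goldstein and Shao, 2011). Let $M_k(x)=\int_0^\infty t^ke^{-xt-t^2/2}\,dt$. The equation $xF(x)-F'(x)=(x-b)_+-G(b)$ has the solution

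$$
F(x)=\begin{cases}G(b)M_0(-x),&x\le b,\\1-G(-b)M_0(x),&x>b.\end{cases}
$$

Its derivative $F'$ is continuous, and convex on each side of $b$. The second derivative $F''$ jumps by $-1$ at $b$ and vanishes at $\pm\infty$. Thus $F'''$ is a probability measure $\pi_b$ minus the unit mass at $b$. Moreover,

$$
\vartheta(b):=\pi_b\{|x|>b\}=M_2(b)\,\mathbb E|g-b|.
$$

For $u$ uniform on $[-\sqrt3,\sqrt3]$, three integrations by parts give

$$
\mathbb E\{u\phi(u)-\phi'(u)\}=-\mathbb E\Big\{\frac{(3-u^2)^2}{24}\phi'''(u)\Big\}=-\frac15\mathbb E\phi'''(T),
$$

where $T$ has density proportional to $(3-t^2)_+^2$. Let $p_j$ be the density of $W-c_ju_j+c_jT$, with $T$ independent. It is continuous, symmetric and unimodal. Applying the identity to each coordinate, we obtain

$$
\mathbb E(W-b)_+-G(b)=\frac15\sum_jc_j^4\Big\{p_j(b)-\int p_j\,d\pi_b\Big\}\le\frac15\sum_jc_j^4\,p_j(b)\vartheta(b).
$$

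Since $c_j^4=(1-\bar c_j)^2(1+\bar c_j)^2$, (D.1) follows once we show

$$
(1+\bar c_j)^2\,p_j(b)\vartheta(b)\le5\varphi(b).\tag{D.2}
$$

**The range $b\ge3/2$.** Integration by parts gives $M_1+bM_0=1$ and $M_{k+1}+bM_k=kM_{k-1}$. Hence

$$
2=(b^3+3b)M_2+(b^2+1)M_3,\qquad3M_2\le(b+4/b)M_3.
$$

It follows that

$$
b^2M_2(b)\le\frac{2b(b^2+4)}{b^4+10b^2+15}\le\frac7{15}.
$$

The last inequality is equivalent to $(b-2)^2(7b^2-2b+34)+24b-31\ge0$, which holds in this range. Also $\mathbb E|g-b|=b+2G(b)\le1.04\,b$, because $G(3/2)<0.03$. Therefore

$$
b\,\vartheta(b)\le0.486.\tag{D.3}
$$

The law of $T$ is a mixture of centered uniform laws on subintervals of $[-\sqrt3,\sqrt3]$, so $\int e^{bx}p_j(x)\,dx\le e^{b^2/2}$. Restricting the integral to $[-b,b]$ and using unimodality gives

$$
p_j(b)\le\frac{\sqrt{2\pi}\,b\,\varphi(b)}{1-e^{-2b^2}}\le2.54\,b\,\varphi(b).
$$

Since $4\times2.54\times0.486<5$, (D.2) holds.

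**The range $0\le b\le3/2$.** The function $\vartheta(b)e^{b^2/2}$ is a product of two Laplace transforms of positive measures, so it is log-convex. It equals one at $b=0$. At $b=3/2$, (D.3) bounds it by $0.324\,e^{9/8}<1$. Thus $\vartheta(b)\le\sqrt{2\pi}\,\varphi(b)$ throughout this range, and it remains to check that

$$
\sqrt{2\pi}\,(1+\bar c_j)^2\|p_j\|_\infty\le5.
$$

By the cube slicing theorem of Ball (1986), a sum of independent centered uniform variables with total variance $\sigma^2$ has density at most $1/(\sqrt6\,\sigma)$. Hence $\|p_j\|_\infty\le1/(\sqrt6\,\bar c_j)$. If $\bar c_j\ge1/2$, the left side is at most $4.5\sqrt{\pi/3}<5$.

If $\bar c_j<1/2$, then $|c_j|>\sqrt3/2$. The density of $T$ is at most $15/(16\sqrt3)$, so $\|p_j\|_\infty\le5/8$. The left side is then less than $4$. ∎

### D.2 Proof of Lemma C.1

We use a standard consequence of Talagrand's inequality and Proposition 2.1 of Giné and Guillou (2001). Suppose a class of functions satisfies $|F|\le B$ and $\mathbb EF^2\le\sigma^2$, with $B/\sigma\le n^C$. Suppose also that its $L_2(Q)$ covering numbers at radius $\epsilon B$ are at most $(C/\epsilon)^{Cs}$ for every $Q$. Then

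$$
\sup_F|\mathbb G[F]|\lesssim\sigma\sqrt{nd}+Bd
$$

with probability at least $1-e^{-30d}$.

By (B2), we may choose $C_1$ so that $\mathbb P(\|x\|>C_1\sqrt d)\le e^{-30d}$. Truncating at this level changes the expectations by $O(e^{-10d})$. After taking inner products with unit vectors, every function in the lemma is a product of boundedly many linear forms, clipped affine functions and indicators of slabs. These are VC-subgraph classes of dimension $O(s)$, so the covering bound holds.

A Lipschitz density is bounded. We may therefore take $\sigma^2$ of order $1$ in (a), $r_1$ in (b), and $\min(h,1)$ in (c). The envelope has order $d$ for $\iota xx^{\mathrm T}$, and at most $\sqrt d$ otherwise. For (c), apply the bound to $h\ge1$ and to each of the $O(\log n)$ dyadic ranges below it. A union bound completes the proof. ∎

### D.3 Proof of Lemma C.2

The vector $Y_1$ is sub-Gaussian, with covariance $\Omega=\tau(1-\tau)\mathrm{Id}+O(r_1)$. Its cumulant generating function $\Lambda$ has third derivative bounded in operator norm on a complex ball of constant radius.

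Let $v=n_0\mathbb EY_1+w$, and choose $\theta$ with $\nabla\Lambda(\theta)=v/n_0$. Then $\|\theta\|\lesssim\sqrt{d/n}$. Exponential tilting and Fourier inversion express the density at $v$ as

$$
e^{n_0\Lambda(\theta)-\theta^{\mathrm T}v}\,(2\pi)^{-s}\int_{[-\pi,\pi]\times\mathbb R^{s-1}}\chi(\zeta)^{n_0}\,d\zeta,
$$

where $\chi$ is the characteristic function of the centered tilted law. The exponent equals $-w^{\mathrm T}\Omega^{-1}w/(2n_0)+O(d^{3/2}/\sqrt n)$.

On $\|\zeta\|\le\sqrt{d/n}$, Taylor expansion shows that the integral is $\{1+o(1)\}(2\pi/n_0)^{s/2}(\det\Omega)^{-1/2}$. On $\sqrt{d/n}\le\|\zeta\|\le c$, we have $|\chi(\zeta)|\le e^{-c'\|\zeta\|^2}$. This region is negligible because $d/s\to\infty$.

On the remaining region, $|\chi|\le1-c''$. To see this, note first that tilting changes the law by $o(1)$ in total variation. Write $\zeta=(\zeta_1,\zeta')$. If $\|\zeta'\|$ is below a small constant, the bound follows from the nondegenerate Bernoulli coordinate. Otherwise, given $\eta$, the projection of $z$ on the direction of $\zeta'$ has bounded density and bounded variance. Its characteristic function is then bounded away from one in modulus outside any neighborhood of zero.

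Plancherel's identity and (B3) give $\int|\chi|^2\le C^s$. The remaining region therefore contributes at most $C^se^{-c''(n_0-2)}$, which is negligible. Finally, replacing $n_0\Omega$ by $n\tau(1-\tau)\mathrm{Id}$ changes the logarithm of the Gaussian density by $O(dr_1)=o(1)$. ∎
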